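\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\tcf}{\theta_{\mathrm{cf}}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\khi}{\overline{\kappa}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\large\textbf{Plausibly Exogenous Instruments with Several Violations:\\
A Trichotomy for the Coverage of Refit Intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

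\begin{document}
\maketitle

\begin{abstract}
\noindent
A common sensitivity analysis draws exclusion violations from a prior, refits a
nonlinear model at each draw, and reports percentiles. We determine what this interval
guarantees when the violation is a vector and the prior is correct but does not shrink
with the sample. For every regular analytic refit map, the worst-case prior-averaged
coverage of a nominal $1-\alpha$ interval is exactly $1-\alpha$, $1-2\alpha$ or zero.
Confining the prior to an arbitrarily small region does not change the value. Outside
the first case, no continuous procedure in an exactly identified model has exact tail
probabilities for all priors. In the control-function probit, coverage can tend to zero
under Gaussian priors, for an interaction effect with two instruments and for a partial
effect with many. We also give a sharp coverage floor for independent priors.
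\end{abstract}

\section{Introduction}
\label{sec:intro}

A researcher who doubts an exclusion restriction can place a prior on its violation and
carry that doubt into the reported interval \citep{chr}. In a nonlinear model this is
naturally done by simulation: draw a violation, refit the model as if the draw were
true, add sampling noise, and report percentiles. Epidemiologists know the same
algorithm as Monte Carlo sensitivity analysis or probabilistic bias analysis
\citep{greenland}. It needs a prior for the violation only. Its frequentist
justification is \emph{prior-averaged coverage}: if nature draws the violation from the
stated prior while the other parameters stay fixed, the interval should contain the true
effect with probability $1-\alpha$.

This property is known for priors that shrink with the sample, and for a single
violation that moves the estimate monotonically. A researcher may, however, have several
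doubtful instruments and beliefs that do not depend on the sample size. What does the
interval guarantee then?

The answer takes only three values. Consider two candidate violations $a$ and $b$, and
suppose that assuming $a$ when $b$ is true understates the effect. In a linear model the
opposite mistake must overstate it. In a nonlinear model both mistakes can err in the
same direction, and we then call the pair \emph{discordant}. Under an analyticity and
regularity condition, one discordant pair anywhere in the parameter space makes the
worst-case coverage zero. If there is no such pair, the comparisons rank the violations
two at a time. One cycle in this ranking makes the worst-case coverage exactly
$1-2\alpha$. Without a cycle it is $1-\alpha$. A nominal $95\%$ interval therefore
guarantees $95\%$, $90\%$ or nothing.

\paragraph{Relation to \citet{tw}.} Taylor and Wulff, henceforth TW, develop the refit
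interval for average partial and interaction effects in the control-function probit.
Their Proposition~5 proves exactness at a fixed prior scale for a scalar violation and a
monotone refit map, and computes the loss from a prior of the wrong scale. They leave
nonlinear maps of vector violations outside their theory (Appendix~A.4) and name coverage
for curved maps as their main open problem (Appendix~C.1). We solve that problem for
fixed priors, in any dimension and for general refit estimators. The undercoverage in TW
comes from a misstated prior. Ours arises when both the model and the prior are correct.

\paragraph{Contributions.} (i) The main result is the trichotomy just described
(Proposition~\ref{prop:main}). It extends locally to Bayesian credible intervals
(Corollary~\ref{cor:bayes}). (ii) In exactly identified models, no other continuous
procedure recovers exactness for all priors once the refit interval has lost it
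(Proposition~\ref{prop:norule}). (iii) A mixed derivative of the refit map detects the
zero-coverage case, while independent priors and monotone maps give a sharp floor
(Propositions~\ref{prop:mixed} and~\ref{prop:floor}). (iv) Both of TW's estimands can
fall in the zero-coverage case, and Gaussian priors suffice to drive their coverage to
zero (Proposition~\ref{prop:probit}).

\paragraph{Related literature.} Credible intervals have exact average coverage when
\emph{all} parameters are drawn from the prior \citep{gg}, and \citet{mg} compare them
with refit intervals. \citet{chkw} obtain ex ante coverage in an experiment in which the
structural parameter moves with the drawn misspecification, and \citet{abc} obtain it for
invariant priors in overidentified minimum-distance problems. With exact identification
and no sampling noise, the law of the refits is a fiducial distribution in the sense of
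\citet{ds}. That such distributions can be badly calibrated for nonlinear targets is
known from \citet{stein} and from work on false confidence \citep{bmf,martin}. Those
results give examples and sufficient conditions for failure, whereas we compute the worst
case for each given model and target. Our lower bound $1-2\alpha$ uses the tournament
count of \citet{landau}, which \citet{bcrt} apply to the jackknife+. What is new here is
that one cycle makes this bound sharp, that one discordant pair removes every guarantee,
and that nothing lies between.

\section{Model and estimands}
\label{sec:model}

\subsection{The refit map}

The violation $\gamma$ lies in a connected open set $\Gamma\subseteq\R^k$, and all other
parameters are held fixed. For each assumed violation $g\in\Gamma$ the researcher
computes an estimate $\hat\theta(g)$ of a scalar effect and a standard error
$\hat\sigma(g)$. The target $\theta_n$ may be a population effect or its sample analogue.

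\begin{assumption}[Refit map]\label{a:map}
There is a continuous function $m$ on $\Gamma^2$ such that, for each $g$ and with data
generated under $\gamma$, $\hat\theta(g)\to_p m(g;\gamma)$, $\hat\sigma(g)\to_p0$ and
$\theta_n\to_p m(\gamma;\gamma)$.
\end{assumption}

We maintain Assumption~\ref{a:map} throughout. The limiting error from assuming $g$ when
$\gamma$ is true, and the set of assumed violations that cause no error, are
\[
D(g,\gamma)\equiv m(g;\gamma)-m(\gamma;\gamma),\qquad
L_\gamma\equiv\{g\in\Gamma:D(g,\gamma)=0\}.
\]
We call $L_\gamma$ the \emph{tie set} of $\gamma$, and write $\partial_1$ and
$\partial_2$ for derivatives in $g$ and in $\gamma$.

\begin{assumption}[Regular analytic map]\label{a:reg}
The map $m$ is real-analytic. For every $\gamma$, the set $L_\gamma$ is connected and
$\partial_1m(g;\gamma)\ne0$ at each $g\in L_\gamma$.
\end{assumption}

For $k=1$ the second sentence says that the refit curve crosses the true effect once,
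with nonzero slope. In any dimension it holds on a box on which no component of
$\partial_1m$ vanishes. It also holds on a suitable neighborhood of any $\gamma$ with
$\partial_1m(\gamma;\gamma)\ne0$ (Appendix~\ref{app:cond}).

\subsection{The control-function probit}

Our leading case is TW's model, with $K$ continuous endogenous regressors $d_i$ and $k$
instruments $z_i$:
\begin{equation}
\begin{aligned}
\Pr(y_i=1\mid x_i,z_i,v_i)&=\Phi(\eta_i),\qquad
\eta_i=x_i'\beta+d_i'\delta+z_i'\gamma+v_i'\tcf,\\
d_i&=\Pi_x'x_i+\Pi'z_i+v_i .
\end{aligned}
\label{eq:probit}
\end{equation}
Here $v_i$ is centered normal and independent of $(x_i,z_i)$, the second-moment matrix of
$(x_i,z_i,v_i)$ is finite and nonsingular, and $\gamma$ is in probit-index units. A refit
is a probit of $y_i$ on $(x_i,d_i,\hat v_i)$ with offset $z_i'g$, where $\hat v_i$ is the
least-squares residual, and $m$ is the effect in the population version of that fit. The
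average partial effect (APE) of regressor $j$ and the average interaction effect (AIE) of
the first two regressors are
\[
\mathrm{APE}_j=\delta_j\,\E[\varphi(\eta_i)],\qquad
\mathrm{AIE}=-\delta_1\delta_2\,\E[\eta_i\varphi(\eta_i)].
\]

\subsection{Prior information on the violation}

A \emph{prior} is an absolutely continuous distribution on $\Gamma$. Nature draws
$\gamma\sim F$ and then the sample. The researcher states a prior $G$ and draws
$g_j\sim G$ and $Z_j\sim N(0,1)$, $j=1,\dots,B$, independently of each other and of the
data. Fix $0<\alpha<1/2$ and put $p=\alpha/2$. The \emph{refit interval} $I_n$, which is
TW's local-to-zero interval, runs from the $p$ to the $1-p$ empirical quantile of
\[
\theta^*_j=\hat\theta(g_j)+\hat\sigma(g_j)Z_j .
\]
We let $n$ and $B$ tend to infinity with the priors fixed. The prior is \emph{correct} if
$G=F$.

\section{Coverage at fixed prior scale}
\label{sec:coverage}

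\subsection{Limiting coverage}

Let
\[
U(\gamma)=G\{g:D(g,\gamma)<0\},\qquad V(\gamma)=G\{g:D(g,\gamma)>0\}
\]
be the limiting shares of refits below and above the true effect.

\begin{proposition}[Coverage for an arbitrary map]\label{prop:limit}
For any priors $F$ and $G$, every limit point of $\Pr\{\theta_n\in I_n\}$ lies between
\[
\klo\equiv F\{U>p,\ V>p\}\qquad\text{and}\qquad \khi\equiv F\{U\le1-p,\ V\le1-p\}.
\]
\end{proposition}

If the tie sets are null and $U$ has no atom at $p$ or $1-p$, both bounds equal
$F\{p<U<1-p\}$. Coverage thus depends on the map only through the sign of $D$.

\subsection{Three regimes}

Write $a\prec b$ when $D(a,b)<0$, that is, when assuming $a$ understates the effect under
$b$.

\begin{definition}[Types]\label{def:types}
A pair $a,b\in\Gamma$ is \emph{discordant} if $D(a,b)D(b,a)>0$. A triple is a
\emph{cycle} if $a\prec b\prec c\prec a$. The map has \emph{type I} if $\Gamma$ contains
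neither, \emph{type II} if it contains a cycle but no discordant pair, and
\emph{type III} if it contains a discordant pair.
\end{definition}

For an open set $O\subseteq\Gamma$, the worst-case coverage over correct priors on $O$ is
\[
\kappa^*(O)\equiv\inf_{F=G,\ F(O)=1}\ \liminf_{n\to\infty}\Pr\{\theta_n\in I_n\}.
\]

\begin{proposition}[Trichotomy]\label{prop:main}
Under Assumption~\ref{a:reg}, for every nonempty open $O\subseteq\Gamma$,
\[
\kappa^*(O)=
\begin{cases}
1-\alpha&\text{in type I},\\
1-2\alpha&\text{in type II},\\
0&\text{in type III}.
\end{cases}
\]
The same values obtain with $\klo$ or $\khi$ in place of the lower limit. In type I there
is a scalar index $h$ such that
\begin{equation}
\sign D(g,\gamma)=\sign\{h(g)-h(\gamma)\},
\label{eq:index}
\end{equation}
and coverage tends to $1-\alpha$ under every correct prior. In type III the infimum is
attained.
\end{proposition}

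The proof is in Appendix~\ref{app:main}. Analytic continuation along the set of ties
shows that a discordant pair, if there is one, recurs in every open set, and that in
type II so does a cycle. We then nest copies of the configuration inside one another.
Nested discordant pairs put almost all refits on one side of the truth, whichever
violation is drawn. Nested cycles produce a group of violations each of which sees itself
in the middle of the group. If the group has mass just under $\alpha$ and lies below all
other violations, the interval misses at each of its members, which doubles that tail
error.

Two consequences are worth stating. If the interval has any positive coverage guarantee
over the priors on one small ball, at one nominal level, then it guarantees $1-2\alpha$
over all priors and at all levels. And halving $\alpha$ restores validity in type II,
whereas no choice of level does so in type III.

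All three types occur. Take a linear IV model with two endogenous regressors, $\Pi=I_2$,
true coefficients $\delta=0$ and target $\delta_1+\delta_2^{\,j}$. Then
$D(g,\gamma)=(\gamma_1-g_1)+(\gamma_2-g_2)^j$, and Assumption~\ref{a:reg} holds. For
$j=1$ the map has type I. For $j=3$, $D$ is antisymmetric and
$(0,0)\prec(-2,1)\prec(-4,2)\prec(0,0)$, so the map has type II. For $j=2$ the pair
$(0,0),(0,1)$ is discordant.

\begin{remark}[Continuous maps]\label{rem:cts}
Assumption~\ref{a:reg} serves to make the result global. If $m$ is merely continuous and
its tie sets are null, every nonempty open set still contains a nonempty open $O$ with
$\kappa^*(O)\in\{1-\alpha,\,1-2\alpha,\,0\}$.
\end{remark}

A fully Bayesian analysis reweights the draws. In a smooth, exactly identified model with
an independent prior on the other parameters, the large-sample posterior of the violation
is proportional to $w(g;\gamma)F(dg)$, where $w$ is the prior density of the realized
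reduced form given $g$ \citep{gustafson}. This does not remove the problem.

\begin{corollary}[Reweighted draws]\label{cor:bayes}
Let Assumption~\ref{a:reg} hold, let $w$ be continuous and positive on $\Gamma^2$, and
compute $U$ and $V$ from the distribution proportional to $w(g;\gamma)F(dg)$. As $O$
shrinks to a point, the infima of $\klo$ and $\khi$ over priors on $O$ tend to the value
in Proposition~\ref{prop:main}. In type III they are zero for every $O$.
\end{corollary}

\subsection{Other procedures}

Could a different algorithm be exact where the refit interval is not? We give it every
advantage by revealing the reduced form without error. Let $\vartheta$ collect the
parameters other than $\gamma$.

\begin{assumption}[Exact identification]\label{a:exact}
The reduced form $r=R(\vartheta,\gamma)$ lies in a metric space $\mathcal R$ and is
continuous in $\gamma$. For each $g$ the map $R(\cdot,g)$ is onto $\mathcal R$. The refit
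map at $\vartheta$ is $T(R(\vartheta,\gamma),g)$ for a continuous function $T$.
\end{assumption}

A \emph{rule} reports two endpoints as functions of $r$ and the correct prior $F$. Its
\emph{tail errors} at $(\vartheta,F)$ are the probabilities that the true effect lies
below the lower endpoint and above the upper one. The rule is \emph{valid} if both are at
most $p$ for all $(\vartheta,F)$, and \emph{exact} if both always equal $p$.

Some continuity is needed to exclude rules that use $r$ as a randomization device. For a
set $\mathcal A$ of two or three points, let $F_{\mathcal A,\epsilon}$ be the equal
mixture of the uniform laws on the $\epsilon$-balls around them. A rule is \emph{stable}
if, for all $\mathcal A$ and $r$, its endpoints at $(r',F_{\mathcal A,\epsilon})$ have
limits, possibly infinite, as $(r',\epsilon)\to(r,0)$. The population refit interval is
stable, and so is the range of the refits over the support of the prior.

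\begin{proposition}[No exact alternative]\label{prop:norule}
Let Assumption~\ref{a:exact} hold, and suppose that the refit map at some $\vartheta$ has
a discordant pair or a cycle.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Rules that use the prior.)} For every stable valid rule there is a prior
at which one tail error at $\vartheta$ is zero. If the map satisfies
Assumption~\ref{a:reg} and has type II, both are zero, so coverage is one.
\item \textbf{(Rules that use $B$ draws.)} No interval whose endpoints are continuous
functions of $(r,g_1,\dots,g_B)$, symmetric in the prior draws, is exact.
\end{enumerate}
\end{proposition}

When Assumption~\ref{a:reg} holds at every $\vartheta$, a stable exact rule therefore
exists if and only if the refit interval is itself exact. Otherwise every stable rule
must undercover in a tail for some prior or leave a whole tail unused for another.

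\subsection{A diagnostic and a coverage floor}

At a point $\mu\in\Gamma$ let $A=-\partial_1m(\mu;\mu)$, a column vector, and let
$C=\partial_1\partial_2m(\mu;\mu)$ be the $k\times k$ matrix of mixed derivatives. The
next two propositions do not use Assumption~\ref{a:reg}.

\begin{proposition}[The mixed derivative]\label{prop:mixed}
Let $m$ be three times continuously differentiable near $(\mu,\mu)$, with $A\ne0$.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Zero coverage.)} If $e'Ce\ne0$ for some $e$ orthogonal to $A$, then the
map has type III and $\kappa^*(O)=0$ for every neighborhood $O$ of $\mu$.
\item \textbf{(Narrow Gaussian priors.)} Let $\Gamma=\R^k$ and
$F=G=N(\mu,\sigma^2\Omega)$, with $\Omega$ fixed and positive definite. As $\sigma\to0$,
locally uniformly in $u\in(0,1)$,
\[
F\{U\le u\}=u-\sigma\zeta\,\varphi(\Phi^{-1}(u))+o(\sigma),\qquad
\zeta=\frac{\tr\{C(\Omega-\Omega AA'\Omega/A'\Omega A)\}}{\sqrt{A'\Omega A}},
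\]
and $\klo$ and $\khi$ equal $1-\alpha+o(\sigma)$.
\end{enumerate}
\end{proposition}

For $k\ge2$, part (a) shows that a map can avoid type III only if a quadratic form
vanishes on a whole hyperplane at every point. Part (b) shows why simulations may not
reveal the problem: for a narrow Gaussian prior of fixed shape, the two tail errors move
in opposite directions and cancel to first order. Neither part involves
$\partial_1^2m$, the curvature of a single refit curve.

Proposition~\ref{prop:main} fixes the map and varies the prior. The reverse exercise
yields a usable guarantee. With $u_1,\dots,u_k$ independent uniforms, define
\[
\kappa_k(p)=\Pr\Big\{\prod_{l}u_l>p,\ \ \prod_l(1-u_l)>p\Big\}.
\]

\begin{proposition}[Independent priors]\label{prop:floor}
Let $\Gamma$ be a box, and let $m$ be strictly monotone in each coordinate of $g$, in a
direction that does not depend on $(g,\gamma)$. If the correct prior has independent
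components, then $\klo\ge\kappa_k(p)$. The bound cannot be improved, even among maps that
satisfy Assumption~\ref{a:reg}.
\end{proposition}

The two products are Fisher's statistics for combining independent tests. We have
$\kappa_1(p)=1-\alpha$, as in TW, and
\[
\kappa_2(p)=\sqrt{1-4p}-2p\log\frac{1+\sqrt{1-4p}}{1-\sqrt{1-4p}}.
\]
With two violations a nominal $95\%$ interval has the floor $0.767$, and the $0.38$ and
$99.62$ percentiles restore $0.95$. The floor is zero once $2^{-k}\le p$, which at the
$95\%$ level means six violations.

\subsection{Recommendation}

First, look for an index as in \eqref{eq:index}. If there is one, the refit interval
needs no correction. Second, with a few independent violations and a monotone map, choose
the percentiles from $\kappa_k$. Third, in other cases check the law of $U$ by simulation
for the prior at hand. The check must vary the true violation as well as the assumed one,
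since a single refit curve does not determine coverage.

\section{Applications to the control-function probit}
\label{sec:probit}

\begin{proposition}[Partial and interaction effects]\label{prop:probit}
Consider model \eqref{eq:probit} with $\Gamma=\R^k$ and a correct prior.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Exactly identified APE.)} If $k=K$ and $\Pi$ is nonsingular, coverage of
$\mathrm{APE}_j$ tends to $1-\alpha$ for every prior. The same holds for the discrete
change $\E[\Phi(\eta_i+\Delta\delta_j)-\Phi(\eta_i)]$ with $\Delta>0$.
\item \textbf{(Exactly identified AIE.)} Let $k=K=2$, with $\Pi$ nonsingular,
$\delta_1\delta_2\ne0$ and $\E[\eta_i\varphi(\eta_i)]\ne0$ for all $\gamma$. Put
$e=\Pi(\delta_1,-\delta_2)'$. For every $s>0$, the prior $N(0,s^2(ee'+\epsilon I_2))$
gives $\khi\to0$ for the AIE as $\epsilon\to0$. No rule of either kind in
Proposition~\ref{prop:norule} is exact for the AIE.
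\item \textbf{(Overidentified APE.)} Let $K=1$, $k\ge2$, $z_i\sim N(0,I_k)$,
$\delta\ne0$ and $\|\Pi\|=\pi>0$. Let $x_i$ be a constant whose true coefficients are
zero. Then $\kappa^*(O)=0$ for the APE, for every neighborhood $O$ of the origin.
Moreover, for every $s>0$, the prior $N(0,s^2I_k/k)$ gives $\khi\to0$ as $k\to\infty$,
with $\pi$, $\delta$, $\tcf$ and the variance of $v_i$ held fixed.
\end{enumerate}
\end{proposition}

The condition on $\E[\eta_i\varphi(\eta_i)]$ in (b) holds whenever the index is normal
with a nonzero mean. In (c) the violations are independent and identically distributed,
and their total contribution to the variance of the index is about $s^2$. A refit
includes an offset that is nearly unrelated to the true direct effect. In a linear model
this leaves the refits centered correctly. In the probit it attenuates almost all of
them, and the attenuation persists while their spread vanishes. The limit is sequential,
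with $n\to\infty$ before $k\to\infty$.

\section{Conclusion}

For a regular analytic map, a correct prior buys one of three guarantees: $1-\alpha$,
$1-2\alpha$ or zero. Pairs and triples of violations decide which. With exact
identification, the probit partial effect is in the first class, while an interaction
effect or an additional instrument can move the problem to the last.

The results concern equal-tailed intervals and fixed priors in large samples. The priors
that establish the general worst case are highly clustered, and a particular prior may do
much better, as Proposition~\ref{prop:mixed}(b) shows. We do not determine the shortest
valid interval for a given prior in types II and III.

\clearpage
\begin{center}{\Large\textbf{Appendix}}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Regularity conditions and proofs}

\subsection{Conditions}
\label{app:cond}

We verify the sufficient conditions given after Assumption~\ref{a:reg}. Let $\Gamma$ be a
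box on which no component of $\partial_1m$ vanishes, and reflect coordinates so that all
are positive. Distinct points $a,b\in L_\gamma$ are then not ordered coordinatewise. For
$s\in[0,1]$, consider the broken line from the coordinatewise minimum of $a$ and $b$,
through $(1-s)a+sb$, to their coordinatewise maximum. Along it $D(\cdot,\gamma)$
increases strictly from a negative to a positive value. Its unique zero is continuous in
$s$ and traces a path in $L_\gamma$ from $a$ to $b$.

If $\partial_1m(\gamma;\gamma)\ne0$, a rotation makes all components of this vector
positive. The same argument then applies on a small box around $\gamma$.

\subsection{Proof of Proposition~\ref{prop:limit}}

Fix $\gamma$. Given $g_1$, we have $\theta_1^*-\theta_n\to_pD(g_1,\gamma)$. By dominated
convergence, the probability that $D(g_1,\gamma)$ is nonzero and $\theta^*_1-\theta_n$
does not share its sign tends to zero. By Markov's inequality and the law of large
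numbers, the fractions of draws strictly below and strictly above $\theta_n$ are
therefore at least $U(\gamma)-o_p(1)$ and $V(\gamma)-o_p(1)$. If both $U$ and $V$ exceed
$p$, conditional coverage tends to one. If either exceeds $1-p$, it tends to zero.
Fatou's lemma, applied over $\gamma\sim F$, gives both bounds. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Open sets are understood to be nonempty. Let
$\mathcal Z=\{(g,\gamma)\in\Gamma^2:D(g,\gamma)=0\}$. Since $\partial_1D\ne0$ on
$\mathcal Z$, it is an analytic hypersurface, and each $L_\gamma$ is Lebesgue null.
Moreover $\mathcal Z$ is connected, because it is the union of the connected sets
$L_\gamma\times\{\gamma\}$, each of which meets the connected diagonal. For any open $O$,
the set $\mathcal Z\cap O^2$ is nonempty and relatively open. The identity theorem on
$\mathcal Z$ thus gives:
\begin{equation}
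\text{an analytic function on $\Gamma^2$ that vanishes on $\mathcal Z\cap O^2$
vanishes on $\mathcal Z$.}
\label{eq:cont}
\end{equation}

\emph{Step 1: if some open $O$ contains no discordant pair, then}
\begin{equation}
\sign D(a,b)=-\sign D(b,a)\qquad\text{for all }a,b\in\Gamma.
\label{eq:anti}
\end{equation}
Put $D^\top(a,b)=D(b,a)$. Suppose $a,b\in O$ and $D(a,b)=0\ne D(b,a)$. Since
$\partial_1D(a,b)\ne0$, a small move of $a$ gives $D(a,b)$ the sign of $D(b,a)$ and
creates a discordant pair in $O$. Hence $D^\top$ vanishes on $\mathcal Z\cap O^2$, and by
\eqref{eq:cont} on $\mathcal Z$. So $\mathcal Z$ is symmetric, and $D$ and $D^\top$ both
vanish exactly on $\mathcal Z$, with nonzero gradients there. Taking $D$ as a local
coordinate shows that $D^\top/D$ extends to a continuous, nowhere vanishing function on
the connected set $\Gamma^2$. This function is negative on $O^2\setminus\mathcal Z$, and
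hence everywhere.

\emph{Step 2: if \eqref{eq:anti} holds and some open $O$ contains no cycle, then
\eqref{eq:index} holds on $\Gamma^2$.} Let $a,b\in O$ with $b\in L_a$. Suppose that
$\partial_1m(b;a)$ and $\partial_1m(b;b)$ are linearly independent. Then some $c\in O$
near $b$ has $D(c,b)>0>D(c,a)$, that is, $b\prec c\prec a$. A small move of $b$ preserves
these two relations and makes $D(b,a)>0$, which creates a cycle in $O$. So the $2\times2$
minors of the two gradients vanish for $(b,a)\in\mathcal Z\cap O^2$, and by
\eqref{eq:cont} on all of $\mathcal Z$.

Every tie set is therefore tangent, at each of its points $x$, to the hyperplane
orthogonal to $\partial_1m(x;x)$. Two hypersurfaces tangent to the same smooth hyperplane
field coincide near any common point: written as graphs, they solve the same ordinary
differential equation along each ray from that point. Thus $L_a\cap L_b$ is open and
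closed in each of the connected sets $L_a$ and $L_b$. Any two tie sets are equal or
disjoint.

Let $N_a=\{x:D(x,a)<0\}$ and $P_a=\{x:D(x,a)>0\}$. Fix a prior $\nu$ with a positive
density on $\Gamma$ and put $h(a)=\nu(N_a)$. If $L_a=L_b$ and $x\notin L_a$, then
$D(x,\cdot)$ has no zero on the connected set $L_a$. Hence $N_a=N_b$ and $h(a)=h(b)$.

Now let $a\prec b$. The two tie sets are disjoint and connected, so $L_a\subset N_b$ and
$L_b\subset P_a$. A limit point $x$ of the open set $N_a\cap P_b$ has
$D(x,a)\le0\le D(x,b)$, and these two inclusions rule out equality in either place. So
$N_a\cap P_b$ is also closed in $\Gamma$. It omits $a$ and is therefore empty. Together
with $L_b\subset P_a$, this gives $N_a\subseteq N_b$. Finally, $N_b\setminus N_a$
contains the open set $N_b\cap P_a$, which is nonempty because $a\in N_b$ and
$\partial_1D(a,a)\ne0$. Hence $h(a)<h(b)$, and \eqref{eq:index} follows.

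Relation \eqref{eq:anti} excludes discordant pairs and \eqref{eq:index} excludes cycles.
Steps 1 and 2 therefore show that every open set contains a discordant pair in type III,
that every open set contains a cycle in type II, and that \eqref{eq:index} holds in
type I.

\emph{Step 3: type I.} The level sets of $h$ are tie sets, so $h(\gamma)$ has a
continuous distribution under any prior $F$. Then $U(\gamma)=F\{g:h(g)<h(\gamma)\}$ is
uniform and $V=1-U$. Hence $\klo=\khi=1-\alpha$.

\emph{Step 4: type II, lower bound.} Let $E=\{U\le p\}$. By \eqref{eq:anti}, almost every
pair satisfies exactly one of $g\prec\gamma$ and $\gamma\prec g$. Therefore
\[
\tfrac12F(E)^2=\iint_{E\times E}\indic\{g\prec\gamma\}\,F(dg)F(d\gamma)
\le\int_EU\,dF\le pF(E),
\]
and $F(E)\le2p=\alpha$. The same bound holds for $\{V\le p\}$, so $\klo\ge1-2\alpha$.

\emph{Step 5: type II, upper bound.} We use the lexicographic product of tournaments.
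We claim that, for each $j\ge0$, every open set contains the support of a prior whose own
$U$ and $V$ satisfy
\begin{equation}
\max(U,V)\le\tfrac12(1+3^{-j})\quad\text{on that support.}
\label{eq:regular}
\end{equation}
For $j=0$ take the uniform law on a small ball. Given the claim for $j-1$, choose a cycle
in the open set. By continuity there are disjoint balls around its three points such that
any choice of one point from each is again a cycle, in the same order. Put a prior of
stage $j-1$ in each ball and mix the three equally. A point of the support has one of the
other balls entirely below it and one entirely above it. Hence $U$ and $V$ are at most
$\frac13+\frac16(1+3^{1-j})=\frac12(1+3^{-j})$, which proves the claim.

Next choose four points of $O$ with no ties among them. One of them lies below at least
two others, so three of them are transitively ordered. Surround these by balls
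$O_-,O_0,O_+\subset O$ such that every point of an earlier ball precedes every point of a
later one. Fix $0<\omega<\alpha$, and take $j$ so large that $\omega(1+3^{-j})/2<p$. Give
mass $\omega$ to a prior satisfying \eqref{eq:regular} in each of $O_-$ and $O_+$, and
mass $1-2\omega$ to the uniform law on $O_0$. For this mixture, $U<p$ on the part of the
support in $O_-$, and $V<p$ on the part in $O_+$. As $U+V=1$, we get $\khi\le1-2\omega$.
Let $\omega\uparrow\alpha$.

\emph{Step 6: type III.} Call a discordant pair positive or negative according to the
common sign of its two errors. Either every open subset of $O$ contains a positive pair,
or some open $O'\subseteq O$ contains none. In the second case every open subset of $O'$
contains a negative pair. The two cases are symmetric, so consider the first.

We claim that, for each $j\ge0$, every open subset of $O$ contains the support of a prior
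with $V\ge1-2^{-j}$ on that support. This is trivial for $j=0$. Given the claim for
$j-1$, choose a positive pair in the open subset, and disjoint balls around its two
points such that $D>0$ in both directions between the balls. Mixing priors of stage $j-1$
in the two balls equally gives $V\ge\frac12+\frac12(1-2^{1-j})=1-2^{-j}$. Once
$2^{-j}<p$, we have $\khi=0$.

Steps 3--6 bound $\klo$ from below and $\khi$ from above, so
Proposition~\ref{prop:limit} completes the proof. \hfill$\square$

\medskip
\emph{On Remark~\ref{rem:cts}.} Steps 4--6 use only continuity, null tie sets, and the
presence or absence of discordant pairs and cycles in open subsets. If every open subset
of the given set contains a discordant pair, Step 6 applies. Otherwise pass to an open
subset with none. If each of its open subsets contains a cycle, Steps 4 and 5 apply.
Otherwise pass to an open subset with no cycle either. There, independent draws
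$\gamma,g_1,\dots,g_B$ are almost surely totally ordered by $\prec$, so the rank of
$\gamma$ is uniform. Letting $B\to\infty$ shows that $U$ is uniform.

\medskip
\emph{Proof of Corollary~\ref{cor:bayes}.} Write $U_w,V_w$ for the reweighted shares, and
let $c$ be the ratio of the supremum of $w$ on $O^2$ to its infimum. Then
$U/c\le U_w\le cU$, the same holds for $V$, and $U_w+V_w=1$. Both reweighted coverage
bounds thus lie between the unweighted $\klo$ at level $c\alpha$ and the unweighted
$\khi$ at level $\alpha/c$. Apply Proposition~\ref{prop:main} at these levels, noting
that $c\to1$ as $O$ shrinks. In type III, apply it to any open subset of $O$ on which $c$
is finite. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:norule}}

Write $\theta_\vartheta(\gamma)=T(R(\vartheta,\gamma),\gamma)$ for the true effect. Let
$\mathcal A$ be a cycle or a negative discordant pair at $\vartheta$. Then each
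$b\in\mathcal A$ has a partner $a\in\mathcal A\setminus\{b\}$ with
\begin{equation}
T(R(\vartheta,b),a)<\theta_\vartheta(b).
\label{eq:below}
\end{equation}
We treat the lower endpoint $\ell$. For a positive pair the reverse inequality holds, and
the same argument applies to the upper endpoint. For a cycle in type II it applies to
both endpoints, by \eqref{eq:anti}.

\emph{(a)} Let $\ell_{\mathcal A}(r)$ be the limit of $\ell(r',F_{\mathcal A,\epsilon})$.
We claim that $\ell_{\mathcal A}(r)\le T(r,a)$ for all $r$ and all $a\in\mathcal A$. If
not, choose $\vartheta'$ with $R(\vartheta',a)=r$. By stability and continuity, for small
$\epsilon$ every $\gamma$ within $\epsilon$ of $a$ has
$\theta_{\vartheta'}(\gamma)<\ell(R(\vartheta',\gamma),F_{\mathcal A,\epsilon})$. The
lower tail error at $\vartheta'$ is then at least $1/3>p$, contrary to validity.

The claim and \eqref{eq:below} give
$\ell_{\mathcal A}(R(\vartheta,b))<\theta_\vartheta(b)$ for each $b\in\mathcal A$. By
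stability and continuity again, the lower tail error at
$(\vartheta,F_{\mathcal A,\epsilon})$ is zero for all small $\epsilon$.

\emph{(b)} Suppose that the interval is exact. For any $\vartheta'$ define
\[
M_{\vartheta'}(g_0,\dots,g_B)=\sum_{i=0}^B
\indic\{\theta_{\vartheta'}(g_i)<\ell(R(\vartheta',g_i),g_{-i})\},
\]
where $g_{-i}$ omits $g_i$. This function is symmetric and has mean $l\equiv p(B+1)$
under every $F^{B+1}$. Following \citet{halmos}, take $F=\sum_{i=0}^Bw_iF_i$ with each
$F_i$ uniform on a box. The integral of $M_{\vartheta'}-l$ is a homogeneous polynomial in
the weights that vanishes identically. Its coefficient on $w_0\cdots w_B$ shows that
$M_{\vartheta'}-l$ integrates to zero over every product of boxes. So $M_{\vartheta'}=l$
almost everywhere, and $l$ is a positive integer with $3l<B+1$.

If $a$ occurs at least $l$ times among $g_1,\dots,g_B$, then
$\ell(r,g_1,\dots,g_B)\le T(r,a)$ for all $r$. Otherwise, taking $g_0=a$ and
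$R(\vartheta',a)=r$ would give $M_{\vartheta'}\ge l+1$ at this configuration and hence on
a neighborhood of it. Now fill all $B+1$ positions with points of $\mathcal A$, using
each at least $l$ times. By \eqref{eq:below},
$\ell(R(\vartheta,g_i),g_{-i})<\theta_\vartheta(g_i)$ for every $i$. Hence
$M_\vartheta=0$ on an open set, a contradiction. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mixed}}

\emph{(a)} For $a$ near $\mu$, let $C_a=\partial_1\partial_2m(a;a)$ and let $e_a$ be the
projection of $e$ orthogonal to $\partial_1m(a;a)$. By continuity, $e_a'C_ae_a$ has the
sign of $e'Ce$. The implicit function theorem gives a curve $b(t)\in L_a$ with $b(0)=a$
and velocity $e_a$ at zero. With $b=b(t)$,
\[
D(a,b)+D(b,a)=-\{m(b;b)-m(b;a)-m(a;b)+m(a;a)\}=-t^2e_a'C_ae_a+o(t^2).
\]
As $D(b,a)=0$, the error $D(a,b)$ has the sign of $-e'Ce$ for small $t\ne0$. A small move
of $b$ gives $D(b,a)$ that sign too. Thus every open set near $\mu$ contains a discordant
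pair, and Step 6 of Appendix~\ref{app:main} applies.

\emph{(b)} The calculation parallels that of \citet{efron} for a function of a normal
mean. After an affine change of variables and a positive rescaling of $m$, we may take
$\mu=0$, $\Omega=I$ and $\partial_1m(0;0)=(1,0,\dots,0)'$. Then
$\zeta=\sum_{l\ge2}C_{ll}$.

Write $\gamma=\sigma\nu$ and $g=\sigma\nu_0$, where $\nu=(x,y)$ and $\nu_0=(x_0,y_0)$ are
independent standard normal vectors with scalar first components. Put
$\Lambda=\log(1/\sigma)$ and $\varrho=\sigma^2\Lambda^4$. Restricting both vectors to
norm at most $\Lambda$ discards probability $o(\sigma^2)$. With
$H=\partial_1^2m(0;0)$, Taylor's theorem gives
\begin{gather*}
D/\sigma=x_0-x+\sigma q(\nu_0,\nu)+O(\varrho),\\
q(\nu_0,\nu)=\tfrac12(\nu_0'H\nu_0-\nu'H\nu)+(\nu_0-\nu)'C\nu .
\end{gather*}
Replacing $x_0$ by $x$ changes $q$ by $O(\Lambda)|x_0-x|$. So $D$ has the sign of
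$x_0-x+\sigma q((x,y_0),\nu)$ unless that quantity is $O(\varrho)$. Integrating over
$\nu_0$ gives $U+V=1-O(\varrho)$ and
\[
U=\Phi(x)-\sigma\varphi(x)\bar q(x,y)+O(\varrho),\qquad
\bar q(x,y)=\E_{y_0}\,q((x,y_0),(x,y)).
\]
Let $z=\Phi^{-1}(u)$. Outside a band of $x$ values of width $O(\varrho)$, the event
$U\le u$ coincides with $x\le z+\sigma\bar q(z,y)$. Its probability is therefore
$u+\sigma\varphi(z)\E\bar q(z,y)+O(\varrho)$. In this expectation the terms in $H$
cancel, because $y$ and $y_0$ have the same law, and the remaining term equals $-\zeta$.
Since $\varphi(\Phi^{-1}(u))$ takes the same value at $u=p$ and $u=1-p$, the statement
about $\klo$ and $\khi$ follows. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:floor}}

Reflect coordinates so that $m$ increases in each $g_l$. Let $u_l=F_l(\gamma_l)$, with
$F_l$ the marginal distribution functions, so that the $u_l$ are independent uniforms. A
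draw below $\gamma$ in every coordinate has $D<0$, and a draw above it in every
coordinate has $D>0$. Hence $U\ge\prod_lu_l$ and $V\ge\prod_l(1-u_l)$, which gives the
bound.

For sharpness, take the uniform prior on $\Gamma=(0,1)^k$ and
\[
m_j(g;\gamma)=\frac1t\log\Big\{\frac1k\sum_l\exp\big(t(g_l-\gamma_l)\big)\Big\},\qquad
t=j\Big\{\prod_l(1-\gamma_l)-\prod_l\gamma_l\Big\}.
\]
The singularity at $t=0$ is removable. Each $m_j$ is thus analytic, vanishes at
$g=\gamma$ and has positive partial derivatives in $g$, so it satisfies
Assumption~\ref{a:reg}. Let $j\to\infty$. Where $\prod_l\gamma_l<\prod_l(1-\gamma_l)$, we
have $m_j\to\max_l(g_l-\gamma_l)$ and $U\to\prod_l\gamma_l$. Where the inequality is
reversed, $m_j\to\min_l(g_l-\gamma_l)$ and $V\to\prod_l(1-\gamma_l)$. As $U+V=1$, Fatou's
lemma gives $\limsup_j\khi\le\kappa_k(p)$. \hfill$\square$

\medskip
The formula for $\kappa_2$ follows by integrating the length of the interval
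$p/u_1<u_2<1-p/(1-u_1)$. The floor vanishes for $2^{-k}\le p$ because
$\prod_lu_l(1-u_l)\le4^{-k}$.

\subsection{Proof of Proposition~\ref{prop:probit}}

We drop the subscript $i$. When $\Pi$ is square and nonsingular,
$z'(\gamma-g)=(d-\Pi_x'x-v)'\Pi^{-1}(\gamma-g)$. As TW observe, the refit then absorbs
the offset. In the population it reproduces the true index $\eta$, with coefficient
\begin{equation}
\tilde\delta=\delta+\Pi^{-1}(\gamma-g)
\label{eq:shift}
\end{equation}
on $d$.

\emph{(a)} At a given $\eta$, both targets are strictly increasing in $\tilde\delta_j$.
So \eqref{eq:index} holds with $h(g)=-(\Pi^{-1}g)_j$, and Step 3 of
Appendix~\ref{app:main} applies.

\emph{(b)} Let $c(\gamma)=\delta_1\delta_2\E[\eta\varphi(\eta)]$. This function is
continuous and never zero. Suppose it is positive, the other case being symmetric. If
$\gamma-g=te$, then \eqref{eq:shift} gives
$\tilde\delta_1\tilde\delta_2=\delta_1\delta_2(1-t^2)$, so $D(g,\gamma)=c(\gamma)t^2$.
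Any two distinct multiples of $e$ thus form a discordant pair. As $\epsilon\to0$,
$(g,\gamma)$ converges in law to two independent normal multiples of $e$. The set
$\{D>0\}$ is open and has limiting probability one, so $\E V=\Pr\{D>0\}\to1$ and
$\khi\to0$.

For the last claim, treat the first stage and the law of $(x,z,v)$ as known. Let
$\vartheta=(\beta,\delta,\tcf)$, and let $r$ be the vector of coefficients of $\eta$ on
$(x,z,v)$. For each $g$, the map $\vartheta\mapsto r$ is an affine bijection.
Assumption~\ref{a:exact} therefore holds, and Proposition~\ref{prop:norule} applies.

\emph{(c)} Rotate the instruments so that $d=\pi z_1+v$, and put
$u=\sum_{l\ge2}\gamma_lz_l$ and $u_0=\sum_{l\ge2}g_lz_l$. The true and fitted indices are
\[
\eta=(\delta\pi+\gamma_1)z_1+(\delta+\tcf)v+u,\qquad
\tilde\eta=b_0+b_1z_1+b_2v+u_0,
\]
where $b_1=\tilde\delta\pi+g_1$ and $b$ maximizes
$\E[\Phi(\eta)\log\Phi(\tilde\eta)+\Phi(-\eta)\log\Phi(-\tilde\eta)]$. This objective is
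smooth, has a negative definite Hessian in $b$, and tends to $-\infty$ as
$\|b\|\to\infty$. Hence $b$ is unique, smooth in $(g,\gamma)$ and free of $g_1$, and
\[
m(g;\gamma)=\pi^{-1}(b_1-g_1)\,\E\varphi(\tilde\eta).
\]
In particular $\partial m/\partial g_1\ne0$. Also, $m$ is a continuous function of $g_1$,
$\gamma_1$ and the covariance matrix of $(u_0,u)$, and this function does not depend on
$k$.

\emph{Reduction to one coefficient.} Let $g_1=\gamma_1=0$. Put
$\xi=\delta\pi z_1+(\delta+\tcf)v$, with variance $\varsigma^2>0$, and
$\lambda=\varphi/\{\Phi(1-\Phi)\}$. Along the line $\tilde\eta=\tau\xi+u_0$, the
derivative of the objective is the strictly decreasing function
\[
S(\tau)=\E\big[\xi\,\lambda(\tau\xi+u_0)\{\Phi(\xi+u)-\Phi(\tau\xi+u_0)\}\big].
\]
At its root $\tau$, the score for the intercept vanishes by the symmetry of
$(\xi,u,u_0)$. The score for the combination of $(z_1,v)$ that is uncorrelated with $\xi$
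vanishes by independence. So the root gives the full maximizer, and
\begin{equation}
m(g;\gamma)=\frac{\delta\varphi(0)\,\tau}{\sqrt{1+\|g\|^2+\tau^2\varsigma^2}},\qquad
m(\gamma;\gamma)=\frac{\delta\varphi(0)}{\sqrt{1+\|\gamma\|^2+\varsigma^2}}.
\label{eq:tau}
\end{equation}
The derivative of the first expression in $\tau$ has the sign of $\delta$. Note also that
$\lambda(t)$ is the sum of the normal hazard function $\varphi/(1-\Phi)$ at $t$ and at
$-t$. That function has a positive second derivative on $\R$ \citep{sampford}, so
$\lambda$ is even and $t\lambda'(t)>0$ for $t\ne0$.

\emph{The mixed derivative.} Let $e$ be the second unit vector, $g=t_0e$ and $\gamma=te$,
so that $u_0=t_0z_2$ and $u=tz_2$. At $(\tau,t_0,t)=(1,0,0)$, with subscripts denoting
derivatives,
\[
S=S_{t_0}=S_t=0,\qquad S_\tau=-\E[\xi^2\lambda(\xi)\varphi(\xi)]<0,\qquad
S_{t_0t}=\E[\xi\lambda'(\xi)\varphi(\xi)]>0 .
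\]
Implicit differentiation gives $\tau_{t_0}=\tau_t=0$ and
$\tau_{t_0t}=-S_{t_0t}/S_\tau>0$. By \eqref{eq:tau}, at the origin $e'A=0$ and
$e'Ce=\delta\varphi(0)(1+\varsigma^2)^{-3/2}\tau_{t_0t}\ne0$.
Proposition~\ref{prop:mixed}(a) now gives $\kappa^*(O)=0$.

\emph{Many instruments.} Let $g$ and $\gamma$ be independent $N(0,s^2I_k/k)$. As
$k\to\infty$, $(g_1,\gamma_1)\to_p0$ and the covariance matrix of $(u_0,u)$ tends in
probability to $s^2I_2$. So $D(g,\gamma)$ converges in probability to the difference of
the two expressions in \eqref{eq:tau}, evaluated at $\|g\|=\|\gamma\|=s$ with $u_0$ and
$u$ independent $N(0,s^2)$. In that case, with $X=\xi+u$,
\[
S(1)=-\E\big[\xi\,\Cov\{\lambda(X),\Phi(X)\mid\xi\}\big].
\]
Now $\lambda(X)$ is a strictly increasing function of $|X|$, and
\[
\E\big[\Phi(X)-\tfrac12\ \big|\ |X|,\xi\big]
=\big\{\Phi(|X|)-\tfrac12\big\}\tanh(\xi|X|/s^2)
\]
is strictly increasing in $|X|$ for $\xi>0$ and strictly decreasing for $\xi<0$. By
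Chebyshev's covariance inequality, the conditional covariance has the sign of $\xi$.
Hence $S(1)<0$ and $\tau<1$. By \eqref{eq:tau}, the limit of $D$ is a nonzero constant
with the sign of $-\delta$. Therefore $\E U\to1$ or $\E V\to1$, and $\khi\to0$.
\hfill$\square$

\end{document}
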